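# Randomized Projections for Signal Identification on Manifolds: Global Recovery for Every Isometry Constant

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the recovery of a signal on a $k$-dimensional manifold from linear measurements, when the manifold is accessible only through projections. Shah and Chandrasekaran proved that projected gradient iterations converge linearly if the restricted isometry constant $\delta$ is below $1/3$. We give a randomized algorithm that succeeds for *every* $\delta<1$ and converges *quadratically*. For fixed $k$ it uses $\tilde O(N\kappa^{k/2})+O(\log\log(1/\epsilon))$ projections, where $\kappa=(1+\delta)/(1-\delta)$ and $N$ is the volume of the manifold in units of its reach. The first term is optimal up to logarithms for every $\delta\ge 1/3$. The algorithm also works with $k+1$ Gaussian measurements, the fewest possible. A variant handles noise, inexact projections, nonsmooth models and moving signals.**

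## I. INTRODUCTION

A signal with few degrees of freedom is often determined by a few linear measurements. For signals on a manifold $\mathcal M$, any restricted isometry constant $\delta<1$ makes the solution unique and stable. Computing the solution has required more. The Manifold Iterative Projection (MIP) algorithm of Shah and Chandrasekaran [17] uses nothing about $\mathcal M$ except a routine for projecting onto it, but it needs $\delta<1/3$. Above that value it can stall even on a circle. In this paper we show that the same routine suffices for all $\delta<1$, and we determine how often it must be called.

Our algorithm perturbs known points of $\mathcal M$ by Gaussian noise, projects them back, and keeps those that fit the measurements. The contributions are (a) global recovery for every $\delta<1$, with $\log\log(1/\epsilon)$ in place of $\log(1/\epsilon)$, (b) a nearly matching lower bound on the number of projections throughout the new range $1/3\le\delta<1$, (c) robustness and tracking guarantees in that range, and (d) recovery from $k+1$ measurements. The cost is exponential in the intrinsic dimension $k$, which by (b) is unavoidable. Our constants are large, and the results are theoretical.

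Later analyses of projected gradient methods on general sets retain a near-isometry hypothesis. If $\alpha$ and $\beta$ are the lower and upper isometry constants, Blumensath [4] assumes $\beta<1.5\alpha$. Golbabaee and Davies [9] assume $\beta<2\alpha$, with the lower bound imposed only at the signal. The contraction conditions in [16] and [18] also require small distortion. Other methods assume more knowledge of the manifold. Iwen and Maggioni [11] start from a multiscale piecewise linear approximation of it. Alberti, Arroyo and Santacesaria [1] allow arbitrary stability constants, but use charts and a precomputed set of test points.

We borrow several ideas. The plan of a global search followed by a local iteration appears in [1]. Coarse-to-fine pruning is familiar from navigating nets [12] and optimistic optimization [14]. Our last phase is a finite-difference form of the Riemannian Gauss–Newton method, whose local quadratic convergence is known [6]. Exploration of point sets by nearest-neighbor queries is studied in [10], [3], [20], and the cluster count in our exploration step follows Lomonosov and Polesskii [13].

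Section II fixes the setting and Section III states the algorithms and guarantees. Section IV gives applications, and Section V contains the proofs.

## II. PRELIMINARIES

Let $\mathcal M\subseteq\mathbb R^n$ be closed, let $x^*\in\mathcal M$, and let $y=Ax^*$ with $A\in\mathbb R^{m\times n}$. We write $\mathcal P(z)$ for a nearest point of $\mathcal M$ to $z$, selected measurably. Cost is the number of calls to $\mathcal P$. The remaining work, in exact arithmetic, is polynomial in $n$, $m$ and that number.

The letters $C,c$ denote positive absolute constants that may change from line to line. The vectors $g,g_1,g_2,\dots$ are independent standard Gaussians. A set is *$r$-separated* if its pairwise distances exceed $r$. It is *$r$-dense* in $X$ if every point of $X$ is within $r$ of it.

**Definition 1:** The map $A$ is *$(\alpha,\beta)$-stable at $x^*$*, where $0<\alpha\le\beta$, if
$$\alpha\|x-x^*\|^2\le\|A(x-x^*)\|^2\le\beta\|x-x^*\|^2\qquad\text{for all }x\in\mathcal M. \tag{1}$$
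We put $\kappa=\beta/\alpha$. The *restricted isometry property* (RIP) with constant $\delta$ means that (1) holds at every $x^*\in\mathcal M$ with $\alpha=1-\delta$ and $\beta=1+\delta$.

The result that we improve is the following.

**Theorem 1 ([17]):** Suppose that $A$ has the RIP with $\delta<1/3$. The MIP iterates $x_{t+1}=\mathcal P\big(x_t-\frac1{1+\delta}A^T(Ax_t-y)\big)$, started at $x_0=\mathcal P(0)$, satisfy
$$\|Ax_{t+1}-y\|^2\le\frac{2\delta}{1-\delta}\|Ax_t-y\|^2 .$$
Hence they reach accuracy $\epsilon$ after $O(\log(1/\epsilon))$ projections.

By a *manifold with parameters $(k,\tau,N,D)$* we mean a compact smooth submanifold without boundary, not necessarily connected, of dimension $k\ge1$. Its reach is at least $\tau$, so points at distance less than $\tau$ from it have unique projections. Its volume is at most $N\omega_k\tau^k$, where $N\ge1$ and $\omega_k$ is the volume of the unit $k$-ball. Its diameter is at most $D$, where $D\geq\tau$. We abbreviate
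$$h=1+\frac{\log N}{k},\qquad d=kh=k+\log N .$$

Let $\Pi_p$ be the orthogonal projector onto the tangent space $T_p$. For $p,q\in\mathcal M$ and $r<\tau$ we use the following facts, from [8, Theorem 4.18], [5] and [15, Lemma 5.3] respectively:
$$\|(I-\Pi_p)(q-p)\|\le\|q-p\|^2/(2\tau), \tag{2}$$
$$\|\Pi_p-\Pi_q\|\le\|p-q\|/\tau, \tag{3}$$
$$\operatorname{vol}(\mathcal M\cap B(p,r))\ge\big(1-r^2/(4\tau^2)\big)^{k/2}\omega_kr^k. \tag{4}$$

Some results need only the following weaker structure.

**Definition 2:** Let $K,k\ge1$. A closed set $\mathcal M$ is *$(K,k)$-regular* if, for $x\in\mathcal M$ and $0<r\le R$, every $r$-separated subset of $\mathcal M\cap B(x,R)$ has at most $K(R/r)^k$ points.

The algorithms are given $\alpha$, $\beta$ and the relevant geometric parameters.

## III. MAIN RESULTS

The basic operation is $\mathrm{Probe}(s,\sigma)$. It draws a Poisson number $Z$ with mean $\ell$ and outputs $\mathcal P(s+\sigma g_i)$ for $i=1,\dots,Z$, using fresh randomness. We set
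$$\sigma(r)=\frac{r}{48\sqrt\Delta},$$
where $\Delta=Ck$ for manifolds and $\Delta=C(k+\log K)$ for regular sets. The following routine is shared by all our recovery results. Its parameter $\nu$ bounds the measurement noise.

**Algorithm: Refine$(S,r_0,J,\nu)$**

---
Set $\ell=e^{C\Delta}\log(4J)$. For $r=r_0,\ r_0/2,\ \dots,\ r_0/2^{J-1}$:

1. Run $\mathrm{Probe}(s,\sigma(r/4))$ for every $s\in S$.
2. Discard each output $x$ with $\|Ax-y\|>\sqrt\beta\, r/4+\nu$.
3. Replace $S$ by a maximal $(r/4)$-separated subset of the remaining outputs.

---

### A. Recovery from Exact Measurements

On a manifold we first build a net. Let $\rho=\tau/(20h)$ and $\lambda_j=(1+1/h)^jc_0\tau/\sqrt d$, where $c_0$ is an absolute constant fixed in Lemma 4. Let $H$ be the first index with $\lambda_H\ge D$.

**Algorithm: Explore**

---
Set $\ell=C^kh$ and $S=\emptyset$.

*Subroutine* $\mathrm{Cover}(x)$: Insert $x$ into $S$. For each point $s$ inserted during this call, run $\mathrm{Probe}(s,\sigma(\rho/2))$ once. Insert each output that is within $5\rho$ of $s$ and farther than $\rho$ from the current $S$.

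1. Call $\mathrm{Cover}(\mathcal P(0))$.
2. For each $s\in S$ in order of insertion, including points inserted during this step, run $\mathrm{Probe}(s,\lambda_j)$ for $j=0,\dots,H$. Whenever an output $x$ is farther than $\tau$ from $S$, call $\mathrm{Cover}(x)$.

---

We call the complete method Randomized MIP. Put $f_0=\alpha\tau/(18\sqrt\kappa\,\|A\|)$.

**Algorithm: RMIP**

---
1. Compute $S$ by Explore.
2. Run $\mathrm{Refine}(S,2\rho,J,0)$ with $J=\lceil\log_2(2\kappa\|A\|/\sqrt\alpha)\rceil$. If $S$ is empty, return to Step 1. Otherwise pick $x\in S$.
3. While $f:=\|Ax-y\|>\sqrt\alpha\,\epsilon$:
   - Let $\sigma=f/(64\sqrt\alpha\,nk^3)$ and $U=\operatorname{span}\{\mathcal P(x+\sigma g_i)-x:1\le i\le k\}$.
   - Let $u$ minimize $\|Au-y\|$ over $x+U$.
   - Replace $x$ by $\mathcal P(u)$ if this lowers the residual.

---

**Theorem 2:** Let $\mathcal M$ be a manifold with parameters $(k,\tau,N,D)$, let $A$ satisfy (1), and let $0<\epsilon\le\tau/4$. Then RMIP halts almost surely, and its output $x\in\mathcal M$ satisfies $\|x-x^*\|\le\epsilon$. The expected number of projections is at most
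$$C^kN\big(\kappa^{k/2}+h^{k+3}\big)L^2+2(k+1)\Big\lceil\log_2\log_2\frac\tau\epsilon\Big\rceil,\qquad L=\log\frac{2\kappa\|A\|D}{\sqrt\alpha\,\tau}.$$
In particular, RMIP recovers every signal on $\mathcal M$ under the RIP with any $\delta<1$.

**Remark** The first term does not involve $\epsilon$, and neither term involves $n$. Both inequalities in (1) are needed only for secants through $x^*$.

Steps 1 and 2 serve only to find a point with residual at most $f_0/2$. When $\delta<1/3$, MIP can find that point instead. The exponential term then disappears, and the $\log(1/\epsilon)$ of Theorem 1 still improves to $O(k\log\log(1/\epsilon))$.

### B. Noise and Approximate Projections

Now let $y=Ax^*+e$ with $\|e\|\le\nu$. As in [17], the projection routine may return any $x\in\mathcal M$ with $\|x-z\|^2\le\|\mathcal P(z)-z\|^2+\epsilon_P$. No smoothness is assumed.

**Theorem 3:** Let $\mathcal M$ be $(K,k)$-regular, let $A$ satisfy (1), and let $x_0\in\mathcal M$ satisfy $\|x_0-x^*\|\le r_0$. Suppose that $\epsilon>0$ and
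$$\max\{4\nu/\sqrt\alpha,\ 6\sqrt{\kappa\epsilon_P}\}\le\epsilon<r_0 .$$
Let $J=\lceil\log_2(\sqrt\kappa\,r_0/\epsilon)\rceil$, and repeat $\mathrm{Refine}(\{x_0\},r_0,J,\nu)$ until its result is nonempty. Every point of the result is within $\epsilon$ of $x^*$. The expected number of projections is at most
$$(2^kK)^C\kappa^{k/2}J\log(4J).$$

**Remark** Any $x_0\in\mathcal M$ is admissible with $r_0\ge(\|Ax_0-y\|+\nu)/\sqrt\alpha$. The corresponding error bounds in [17] diverge as $\delta\to1/3$, whereas these are finite for all $\delta<1$.

### C. Tracking

**Theorem 4:** Let $\mathcal M$ be $(K,k)$-regular and let $A$ have the RIP with $\delta<1$. Suppose that $x^*[t]\in\mathcal M$, $y[t]=Ax^*[t]$, and $\|x^*[t+1]-x^*[t]\|\le v$ for some $v>0$. After an initialization by Theorem 3, one can maintain $x[t]\in\mathcal M$ with $\|x[t]-x^*[t]\|\le v$ for all $t$. Each time step uses at most $(2^kK)^C\kappa^{k/2}\log^2(4\kappa)$ projections in expectation.

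The tracking theorem of [17] uses one projection per time step, but requires $\delta<1/5$.

### D. Optimality

**Theorem 5:** Let $k,Q\ge1$ be integers, let $1/3\le\delta<1$, and put $\kappa=(1+\delta)/(1-\delta)$. There exist $A$, $y$ and a finite family of manifolds with the following properties.

1. Each manifold has $Q$ components and parameters $(k,\frac12,16^kQ,5)$. On each, $A$ has the RIP with constant $\delta$, and $Ax^*=y$ has a solution $x^*$.
2. Suppose that a randomized algorithm knows $A$, $y$ and the family, makes at most $T$ projections, and on every member finds a point within $1/2$ of $x^*$ with probability at least $3/4$. Then $T\ge\lfloor Q(c\kappa)^{k/2}\rfloor$.

**Remark** By Markov's inequality, the bound applies up to a factor $4$ to the expected cost of an algorithm that is always correct. On this family $L=O(\log N+k\log\kappa)$. Thus, for fixed $k$, the first term in Theorem 2 is optimal up to logarithmic factors, jointly in $N$ and $\kappa$.

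For growing $k$, we have $h^{k+3}\le(4/\gamma)^{4k}N^\gamma$ for every $\gamma\in(0,1]$. The gap is then at most $C_\gamma^kN^\gamma$ times logarithms. The examples are connected only when $Q=1$, which already forces the factor $(c\kappa)^{k/2}$.

## IV. STYLIZED APPLICATIONS

### A. The Circle

Let $\mathcal M$ be the unit circle, $A=\operatorname{diag}(\sqrt{1+\delta},\sqrt{1-\delta})$ and $x^*=(0,1)$. The point $x_0=(0,-1)$ is a valid choice of $\mathcal P(0)$. MIP moves it to $(0,-1+2/\kappa)$, which projects back to $x_0$ whenever $\delta>1/3$. A change of algorithm is therefore necessary. RMIP recovers $x^*$ with $\tilde O(\sqrt\kappa)+O(\log\log(1/\epsilon))$ projections.

### B. Parametrized Families

Let $\mathcal M$ be the image of the closed unit $k$-ball under a bi-Lipschitz map with distortion $\Gamma$. Comparing volumes in the parameter space shows that $\mathcal M$ is $((3\Gamma)^k,k)$-regular. Theorems 3 and 4 apply even if $\mathcal M$ has corners and zero reach.

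### C. The Least Number of Measurements

The guarantee in [17] uses the embedding theorem of [2], whose measurement count grows with the volume and curvature of the manifold. For a fixed signal, RMIP removes this growth while keeping a nearly linear dependence of the cost on $N$.

**Theorem 6:** Fix a manifold with parameters $(k,\tau,N,D)$ and a point $x^*$ on it. Let $A$ have $k+1$ rows and independent standard Gaussian entries. With probability at least $0.9$ over $A$, condition (1) holds with $\alpha=n^{-Cd}$ and $\beta=Cd$, and the expected cost of RMIP for $0<\epsilon\le\tau/4$ is at most
$$C^kNh^{k+3}\log^2(nD/\tau)+2(k+1)\lceil\log_2\log_2(\tau/\epsilon)\rceil .$$

**Remark** With $k$ Gaussian rows, $A|_{\mathcal M}$ is almost surely a local diffeomorphism at $x^*$. A map from a closed $k$-manifold to $\mathbb R^k$ has degree zero modulo two, so $y$ then has a second preimage. Hence $k+1$ cannot be lowered.

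## V. PROOFS

We use three standard Gaussian estimates [19].

- An $R$-Lipschitz function of $g$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2R^2)}$.
- Dudley's inequality states that $\mathbb E\sup_{v\in X}\langle g,v\rangle\le C\int_0^\infty\sqrt{\log\mathcal N(X,t)}\,dt$, where $\mathcal N$ is the covering number.
- For a set $X$ of unit vectors and a standard Gaussian matrix $A$ with $m$ rows, $\mathbb E\sup_{v\in X}\|Av\|\le\sqrt m+\mathbb E\sup_{v\in X}\langle g,v\rangle$.

### A. Probing and Refinement

**Lemma 1:** Let $\mathcal M$ be a manifold with parameters $(k,\tau,N,D)$.

(a) For $r\le\tau$, an $r$-separated subset of $\mathcal M$ has at most $N(3\tau/r)^k$ points.

(b) For $x\in\mathcal M$ and $r\le R\le\tau/4$, an $r$-separated subset of $\mathcal M\cap B(x,R)$ has at most $(5R/r)^k$ points.

(c) $\mathcal M$ is $(12^kN,k)$-regular.

(d) Distinct components are at least $2\tau$ apart, and there are at most $3^kN$ of them.

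*Proof:* (a) The balls of radius $r/2$ about the points are disjoint. By (4), each meets $\mathcal M$ in volume at least $\omega_k(r/3)^k$.

(b) For $p,q\in\mathcal M\cap B(x,R)$, (2) and (3) give $\|(I-\Pi_x)(p-q)\|\le\|p-q\|/2$. So $\Pi_x$ maps the set injectively to an $(r/2)$-separated subset of a $k$-ball of radius $R$. Such a subset has at most $(1+4R/r)^k$ points.

(c) Use (b) if $R\le\tau/4$. Otherwise use (a) at scale $\min(r,\tau)$.

(d) Take a closest pair of points lying in different components. Both are nearest points to their midpoint, so they are at least $2\tau$ apart. The count follows from (a). ∎

Consider the following condition on $x\in\mathcal M$ and $r>0$:
$$\mathbb E\sup_{u\in\mathcal M\cap B(x,R)}\langle g,u-x\rangle\le\sqrt\Delta\,R^2/r\qquad\text{for all }R\ge r. \tag{5}$$
On a regular set, Dudley's inequality bounds the left side by $CR\sqrt{k+\log K}$. Thus (5) holds for every $r$ with $\Delta=C(k+\log K)$.

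On a manifold, Lemma 1 gives the bound $CR\sqrt k$ for $R\le\tau/4$, and $CR\sqrt{kh}$ for larger $R$. In the second case $\sqrt h\le4R/r$ if $r\le\tau/\sqrt h$. Thus (5) holds with $\Delta=Ck$ for all $r\le\tau/\sqrt h$. This includes every radius at which RMIP uses $\sigma(\cdot)$.

**Lemma 2:** Assume (5), with $\Delta\ge1$. If $\|s-x\|\le8r$ and $\epsilon_P\le r^2/2$, then $\mathrm{Probe}(s,\sigma(r))$ has an output in $B(x,r)$ except with probability $\exp(-\ell e^{-C\Delta})$.

*Proof:* Write $\sigma=\sigma(r)$ and $R_j=2^jr$ for $j\ge1$. By concentration, the supremum in (5) at radius $R_j$ exceeds $3\sqrt\Delta R_j^2/r$ with probability at most $\exp(-2\cdot4^j\Delta)$. With probability at least $1/2$ this happens for no $j$.

In that case, take $u\in\mathcal M$ with $\|u-x\|>r$, and choose $j$ with $R_j/2<\|u-x\|\le R_j$. Then $2\sigma\langle g,u-x\rangle\le\|u-x\|^2/2$, so $z=x+\sigma g$ satisfies
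$$\|z-u\|^2-\|z-x\|^2\ge\|u-x\|^2/2>r^2/2 .$$
Hence there is a set $E$ with $\mathbb P(x+\sigma g\in E)\ge1/2$ on which every approximate projection lies in $B(x,r)$.

Applying Cauchy–Schwarz to the Gaussian likelihood ratio gives
$$\tfrac14\le\mathbb P(s+\sigma g\in E)\,e^{\|s-x\|^2/\sigma^2}.$$
Each query therefore falls in $E$ with probability at least $e^{-C\Delta}$. The number of such queries is Poisson, which proves the claim. ∎

**Lemma 3:** Assume (1). Suppose that, for each radius $r$ used by Refine, (5) holds at $(x^*,r/4)$ and $\epsilon_P\le r^2/32$. After the pass at radius $r$, we always have
$$S\subseteq B\big(x^*,\ \sqrt\kappa\,r/4+2\nu/\sqrt\alpha\big).$$
If the initial set meets $B(x^*,r_0)$, the final set is nonempty with probability at least $3/4$.

*Proof:* A surviving point has $\|A(x-x^*)\|\le\sqrt\beta r/4+2\nu$, and the inclusion follows from (1).

Suppose that $S$ meets $B(x^*,r)$ before a pass. By Lemma 2, some output lies within $r/4$ of $x^*$, except with probability $1/(4J)$. That output survives Step 2. By maximality, the new $S$ meets $B(x^*,r/2)$. A union bound over the passes finishes the proof. ∎

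*Proof of Theorem 3:* Every radius used satisfies $\sqrt\kappa\,r>\epsilon$, and the last satisfies $\sqrt\kappa\,r\le2\epsilon$. Hence $\epsilon_P\le r^2/32$, and Lemma 3 applies. Since $2\nu/\sqrt\alpha\le\epsilon/2$, the final set lies in $B(x^*,\epsilon)$.

After each pass, $S$ is an $(r/4)$-separated subset of $B(x^*,3\sqrt\kappa r/4)$, so $|S|\le K(3\sqrt\kappa)^k$. One run therefore costs at most $J\ell K(3\sqrt\kappa)^k$ in expectation. The expected number of runs is at most $4/3$. ∎

*Proof of Theorem 4:* If $\|x[t]-x^*[t]\|\le v$, then $\|x[t]-x^*[t+1]\|\le2v$. Apply Theorem 3 to $y[t+1]$ with $x_0=x[t]$, $r_0=2v$ and $\epsilon=v$. ∎

### B. Exploration

A given component may be very unlikely to be hit from any one known point. We show that the total rate of jumps across every partition of the components is nevertheless at least $e^{-Ck}$. For distinct components $a,b$, define
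$$\pi(a,b)=\inf_{S_a}\ \sum_{s\in S_a}\sum_{j=0}^H\mathbb P\big(\mathcal P(s+\lambda_jg)\in b\big),\qquad w(a,b)=\min\{\pi(a,b),\pi(b,a)\}.$$
The infimum is over finite $2\rho$-dense subsets of $a$.

**Lemma 4:** For every nonempty proper collection $\mathcal U$ of components,
$$\sum_{a\in\mathcal U,\ b\notin\mathcal U}w(a,b)\ge e^{-Ck}.$$

*Proof:* *A typical event.* There is an absolute constant $C_1\ge1$ such that, with probability at least $7/8$,
$$|\langle g,u-v\rangle|\le C_1\sqrt d\,(\|u-v\|+\rho)\qquad\text{for all }u,v\in\mathcal M. \tag{6}$$
Indeed, a maximal $\rho$-separated set has at most $N(60h)^k\le e^{Cd}$ points. A union bound gives $|\langle g,p-p'\rangle|\le C\sqrt d\|p-p'\|$ for all its pairs. Lemma 1(b), Dudley's inequality and concentration give $|\langle g,u-p\rangle|\le C\rho\sqrt d$ for all its points $p$ and all $u\in\mathcal M\cap B(p,\rho)$. Together these imply (6). We fix $c_0=1/(4C_1)$.

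*A random path across the partition.* Identify $\mathcal U$ with the union of its components, and pick $x\in\mathcal U$ and $x'\in\mathcal M\setminus\mathcal U$. Since $\lambda_H\ge D$, the laws of $x+\lambda_Hg$ and $x'+\lambda_Hg$ have total variation distance at most $1/2$. Therefore
$$\mathbb P\big(\mathcal P(x+\lambda_Hg)\notin\mathcal U\big)+\mathbb P\big(\mathcal P(x'+\lambda_Hg)\in\mathcal U\big)\ge\tfrac12 .$$
Because $w$ is symmetric, we may assume that the first term is at least $1/4$.

Using the same $g$ at all scales, put $X_j=\mathcal P(x+\lambda_jg)$ and $t_j=\|X_j-x\|$. Comparing $X_j$ with the competitor $x$ gives
$$t_j^2\le2\lambda_j\langle g,X_j-x\rangle. \tag{7}$$
Under (6), it follows that $t_j\le\max\{\rho,4C_1\lambda_j\sqrt d\}=4C_1\lambda_j\sqrt d$. In particular $t_0\le\tau$, so $X_0\in\mathcal U$.

Let $E_{j,a,b}$ be the event that (6) holds, $X_j\in a$ and $X_{j+1}\in b$. With probability at least $1/8$, (6) holds and the path ends outside $\mathcal U$. Hence
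$$\sum_{a\in\mathcal U,\ b\notin\mathcal U}\ \sum_{j<H}\mathbb P(E_{j,a,b})\ge\tfrac18. \tag{8}$$

*A change of center.* Let $\{i,i'\}=\{j,j+1\}$, in either order, and put $z=x+\lambda_ig$. Let $s\in\mathcal M$ be within $2\rho$ of $X_{i'}$. By (6) and (7),
$$\begin{aligned}\|z-s\|^2-\|z-x\|^2&=\|s-x\|^2-2\lambda_i\langle g,s-x\rangle\\&\le t_{i'}^2(1-\lambda_i/\lambda_{i'})+4\rho t_{i'}+4\rho^2+6C_1\lambda_i\rho\sqrt d .\end{aligned}$$
Here $1-\lambda_i/\lambda_{i'}\le1/h$, $t_{i'}\le8C_1\lambda_i\sqrt d$ and $\rho\le C_1\lambda_i\sqrt d/h$. The right side is therefore at most $C\lambda_i^2d/h=Ck\lambda_i^2$.

Let $\phi_i$ be the density of $\lambda_ig$. For any fixed finite $2\rho$-dense subset $S'$ of the component containing $X_{i'}$, we obtain
$$\phi_i(z-x)\le e^{Ck}\sum_{s\in S'}\phi_i(z-s).$$
Integrate this inequality over the values of $z$ that correspond to $E_{j,a,b}$. The two choices of $i$ give
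$$\mathbb P(E_{j,a,b})\le e^{Ck}\sum_{s\in S_a}\mathbb P\big(\mathcal P(s+\lambda_{j+1}g)\in b\big),$$
$$\mathbb P(E_{j,a,b})\le e^{Ck}\sum_{s\in S_b}\mathbb P\big(\mathcal P(s+\lambda_jg)\in a\big).$$
Summing over $j$ and taking infima yields $\sum_j\mathbb P(E_{j,a,b})\le e^{Ck}w(a,b)$. Now apply (8). ∎

**Lemma 5:** Explore always has $|S|\le N(60h)^k$, and its expected cost is at most $C^kNh^{k+3}\log(2D/\tau)$. With probability at least $3/4$, the final $S$ is $2\rho$-dense in $\mathcal M$.

*Proof:* The set $S$ stays $\rho$-separated, so Lemma 1(a) bounds its size. Each point is probed $H+2$ times, and $H\le1+2h\log(D/\lambda_0)$. This gives the cost.

*Each component found is covered.* Fix a maximal $(\rho/2)$-separated set $Y\subseteq\mathcal M$. Consider the event that, for each inserted $s$ and each $p\in Y\cap B(s,4\rho)$, the probe of $s$ in Cover has an output within $\rho/2$ of $p$. There are at most $e^{Cd}$ such pairs. Applying Lemma 2 conditionally on the past, the event has probability at least $7/8$ when $\ell=C^kh$ with $C$ large.

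On this event, consider a call to Cover on a new component $a$. It inserts only points of $a$, since $5\rho<2\tau$. Let $u\in a$ be within $3\rho$ of an inserted point $s$, and choose $p\in Y$ within $\rho/2$ of $u$. The output near $p$ is within $5\rho$ of $s$, so it is either inserted or already within $\rho$ of $S$. Hence $\operatorname{dist}(u,S)\le2\rho$. The nonempty set $\{u\in a:\operatorname{dist}(u,S)\le2\rho\}$ is thus both open and closed in $a$, and so equals $a$.

*All components are found.* Consider an idealized run in which every unsuccessful call to Cover is completed to a $2\rho$-dense subset of its component. It agrees with the real run with probability at least $7/8$. In the idealized run, an output triggers Cover exactly when it lies in a new component.

When Step 2 processes the points of component $a$, the numbers of outputs in the other components $b$ are conditionally independent Poisson variables with means at least $\ell w(a,b)$. Only undiscovered components $b$ matter, so each unordered pair is examined at most once. The probability of finding all components is therefore at least the probability that a certain random graph is connected. Its vertices are the components, and its edges are present independently with probabilities $1-e^{-\ell w(a,b)}$.

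Regard $\ell$ as time, with edges arriving at rates $w(a,b)$, and let $Z_\ell$ be the number of clusters. While $Z_\ell\ge2$, Lemma 4 shows that the edges between different clusters have total rate at least $Z_\ell e^{-Ck}/2$. Each such arrival lowers $Z_\ell$ by one. Thus $\frac{d}{d\ell}\mathbb E(Z_\ell-1)\le-\frac12e^{-Ck}\,\mathbb E(Z_\ell-1)$, and
$$\mathbb P(Z_\ell\ge2)\le3^kN\exp(-\ell e^{-Ck}/2)\le\tfrac18$$
for our choice of $\ell$. ∎

### C. Local Convergence and Exact Recovery

**Lemma 6:** If $0<f\le f_0$, then with probability at least $1/2$ one iteration of Step 3 of RMIP leaves a residual of at most $f^2/f_0$.

*Proof:* Put $t=\|x-x^*\|$ and $\theta=f/(\sqrt\alpha\tau)$. Since $\|A\|\ge\sqrt\alpha$,
$$t\le\theta\tau,\qquad\theta\le\sqrt\alpha/(18\|A\|)\le1/18 .$$

*The subspace $U$ is nearly tangent.* Let $p=\mathcal P(x+v)$. Then $\|p-x\|\le2\|v\|$, and $x+v-p$ is normal at $p$ with norm at most $\|v\|$. By (2) and (3),
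$$\|p-x-\Pi_xv\|\le\|(I-\Pi_x)(p-x)\|+\|(\Pi_x-\Pi_p)(x+v-p)\|\le4\|v\|^2/\tau .$$

Let $G=[g_1,\dots,g_k]$. With probability at least $3/4$, $\|G\|_F^2\le4nk$. The distance from a column of $\Pi_xG$ to the span of the others is distributed as the absolute value of a standard Gaussian. With probability at least $3/4$ all these distances exceed $1/(4k)$, and then the least singular value of $\Pi_xG$ is at least $1/(4k^{3/2})$.

Assume both events. The matrix $V$ with columns $(\mathcal P(x+\sigma g_i)-x)/\sigma$ satisfies $\|V-\Pi_xG\|\le16\sigma nk/\tau$. So the linear map $W:T_x\to U$ defined by $W\Pi_xG=V$ obeys $\|Wv-v\|\le\theta\|v\|$. By (3), $W'=W\Pi_x$ satisfies
$$\|W'v-v\|\le2\theta\|v\|\qquad(v\in T_{x^*}).$$
It is injective on $T_{x^*}$, and hence maps $T_{x^*}$ onto $U$. Taking limits in (1) gives $\|Av\|\ge\sqrt\alpha\|v\|$ on $T_{x^*}$. Consequently
$$\|Av\|\ge\frac{\sqrt\alpha-2\theta\|A\|}{1+2\theta}\|v\|\ge\frac{\sqrt\alpha}2\|v\|\qquad(v\in U).$$

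*The least squares step.* The point $u'=x-W'\Pi_{x^*}(x-x^*)$ lies in $x+U$. By (2), $\|u'-x^*\|\le t^2/(2\tau)+2\theta t\le3\theta t$. The vector $A(u-u')$ is the orthogonal projection of $A(x^*-u')$ onto $AU$. Hence $\|u-u'\|\le6\theta t\|A\|/\sqrt\alpha$, and
$$\|\mathcal P(u)-x^*\|\le2\|u-x^*\|\le18\theta^2\tau\|A\|/\sqrt\alpha .$$
By (1), the residual of $\mathcal P(u)$ is at most $18\sqrt\kappa\|A\|\theta^2\tau=f^2/f_0$. ∎

*Proof of Theorem 2:* By Lemmas 5 and 3, Steps 1 and 2 produce a nonempty set with probability at least $1/2$. By the choice of $J$, each of its points has residual at most $\sqrt\beta\rho\,2^{-J}\le f_0/2$.

The first pass of Refine probes at most $N(60h)^k$ points. By Lemmas 3 and 1(c), each later pass probes at most $12^kN\kappa^{k/2}$ points. Since $J\le CL$, the expected cost of Steps 1 and 2, including restarts, is at most $C^kN(\kappa^{k/2}+h^{k+3})L^2$.

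In Step 3 the residual never increases. After $j$ iterations that succeed in the sense of Lemma 6, it is at most $f_02^{-2^j}\le\sqrt\alpha\,\tau2^{-2^j}$. So $\lceil\log_2\log_2(\tau/\epsilon)\rceil$ successes suffice. Each costs at most $2(k+1)$ projections in expectation. ∎

*Proof of Theorem 6:* Bounding the Gaussian density by its maximum gives, for a unit vector $v$,
$$\mathbb P(\|Av\|\le t)\le(Ct/\sqrt k)^{k+1}. \tag{9}$$

*The upper constant.* We cover long and short secants separately, as in [7]. For $0<\theta\le1$, take a maximal $(\theta^2\tau/4)$-separated subset of $\mathcal M$. The direction of a secant of length at least $\theta\tau$ is within $\theta$ of the direction between two points of this set. By (2) and (3), the direction of a shorter secant is within $C\theta$ of a unit tangent vector at one of its points.

The secant directions therefore have covering number at most $N^2(C/\theta)^{4k}$ at scale $\theta$. By the Gaussian estimates above and Markov's inequality, with probability at least $0.98$,
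$$\|A\|\le C\sqrt n,\qquad\|A(u-v)\|^2\le\beta\|u-v\|^2\quad(u,v\in\mathcal M), \tag{10}$$
where $\beta=Cd$.

*The lower constant.* For small $\theta$, the directions of secants from $x^*$ lie within $C\theta$ of a set of at most $C^kN\theta^{-k}\log(2/\theta)$ unit vectors. To see this, use $T_{x^*}$ for lengths below $\theta\tau$, Lemma 1(c) on each dyadic range of lengths up to $\tau$, and Lemma 1(a) for longer secants.

Let $C'$ be a large constant. By (9), the probability that one of these unit vectors has $\|Av\|\le C'\sqrt n\,\theta$ is at most $C^kNn^{(k+1)/2}\theta\log(2/\theta)$. This is below $0.01$ for $\theta=n^{-Cd}$. Outside this event, and under (10), condition (1) holds with $\alpha=\theta^2$. In particular $J\le J_0:=\lceil Cd\log n\rceil$.

*The number of survivors.* For each radius $r$, fix a maximal $(r/8)$-separated set $Y_r\subseteq\mathcal M$. Let $Z_r$ count its points with residual at most $\sqrt\beta r$. Send each survivor of the pass at radius $r$ to a nearest point of $Y_r$. This map is injective, so under (10) we have $|S|\le Z_r$.

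Splitting $Y_r$ into dyadic shells about $x^*$ and using (9) gives
$$\mathbb EZ_r\le\sum_{j\ge0}12^kN(8\cdot2^j)^k\big(C\sqrt h\,2^{-j}\big)^{k+1}\le C^kNh^{(k+1)/2}.$$
With probability at least $0.99$, the sum of $Z_r$ over the first $J_0$ radii is therefore at most $C^kNh^{(k+1)/2}J_0$. Use this bound in place of $12^kN\kappa^{k/2}J$ in the proof of Theorem 2. Since $d=kh$, the stated cost follows. ∎

### D. The Lower Bound

Fix an integer $B\ge5$ and put $\varphi=2\pi/B$. For $j\in\mathbb Z_B$, define unit vectors in $\mathbb R^3$ by
$$\zeta_j^0=(0,\ \cos j\varphi,\ \sin j\varphi),\qquad\zeta_j^\pm=(\pm\sin\varphi,\ \cos\varphi\cos j\varphi,\ \cos\varphi\sin j\varphi).$$
We call $\zeta_j^0$ a *special* label and $\zeta_j^\pm$ *ordinary* labels. They satisfy
$$\zeta_j^++\zeta_j^-=\zeta_{j-1}^0+\zeta_{j+1}^0. \tag{11}$$

Our manifolds are unions of compact pieces $\mathcal M_0\cup\mathcal M_1(\xi_1)\cup\dots\cup\mathcal M_B(\xi_B)$, where the $\xi_i$ are labels and $\mathcal M_0$ may be empty. Each query $z$ has coordinate blocks $z_1,\dots,z_B\in\mathbb R^3$, and the following will hold:

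(∗) $\operatorname{dist}(z,\mathcal M_i(\xi))$ is a nonincreasing function of $\langle z_i,\xi\rangle$.

The *key* of a piece is the pair (distance to $z$, index), ordered lexicographically. The projection routine uses the piece with the least key, and returns the lexicographically first nearest point of that piece.

Draw the labels independently and uniformly from the ordinary ones, and call the result the *reference* manifold. Draw $(i^*,j^*)$ uniformly and independently. Replacing $\xi_{i^*}$ by $\zeta_{j^*}^0$ gives the *planted* manifold.

**Lemma 7:** Under (∗), a deterministic algorithm making at most $T$ projections receives the same answers on the two manifolds, except with probability $5T/B$.

*Proof:* Run the algorithm on the reference manifold. Call $(i,j)$ *exposed* if piece $i$ supplies some answer, or if at some query the key of $\mathcal M_i(\zeta_j^0)$ is less than the winning key. The two runs agree unless $(i^*,j^*)$ is exposed. It suffices to show that the expected number of exposed pairs is at most $5BT$.

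Simulate each query as follows. List $\mathcal M_0$ and all possible ordinary pieces $\mathcal M_i(\xi)$ by increasing key. Test in this order whether each is present, and stop at the first success. Call a test of $(i,\xi)$ *fresh* if that pair has not been tested before and piece $i$ has not yet supplied an answer. Given the earlier tests, $\xi_i$ is uniform on the labels not yet excluded. A fresh test therefore succeeds with probability at least $1/(2B)$. At most $T$ tests succeed, so the expected number of fresh tests is at most $2BT$.

Pieces that supply answers account for at most $BT$ exposed pairs. Fix any other piece $i$ and a query. By (∗), the indices $j$ exposed at this query form a cyclic interval. Over all pieces and queries, these intervals have at most $2BT$ endpoints.

If $j$ is in such an interval and is not an endpoint, then $j-1$ and $j+1$ are in it too. By (11) and (∗), one of $\mathcal M_i(\zeta_j^\pm)$ also has key less than the winning key. That ordinary piece has been tested, and its first test was fresh. Distinct pairs $(i,j)$ give distinct fresh tests. The expected total is thus at most $BT+2BT+2BT$. ∎

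*Proof of Theorem 5:* The family will consist of the planted manifolds. In both constructions below, $A$ and $y$ do not depend on the labels. Moreover, a fixed point can be within $1/2$ of $x^*$ for at most half of the values of $i^*$.

Fix the algorithm's random choices. Its reference run, truncated at $T$ queries and given an arbitrary output if necessary, is independent of $(i^*,j^*)$. By Lemma 7, its probability of success is at most $1/2+5T/B$. Hence $T\ge B/20$.

It suffices in each case to bound the ratio of the upper and lower isometry constants by $\kappa$, since $A$ can then be rescaled. Let $\kappa_0$ be a large absolute constant.

*Case $2\le\kappa\le\kappa_0$.* Choose $c\le1/(400\kappa_0)$, so that $(c\kappa)^{k/2}\le1/20$. The claim is vacuous for $Q<5$. Otherwise take $B=Q$, $\mathcal M_0=\emptyset$ and
$$\mathcal M_i(\xi)=\{(u,0,\dots,\xi,\dots,0):u\in\mathbb S^k\},$$
with $\xi$ in block $i$. Property (∗) holds because labels have unit norm. The reach is $1/\sqrt2$ and the diameter is $\sqrt6$.

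Let $A$ return $u$, together with the first coordinate of each block divided by $\sin\varphi$. It preserves distances within a piece. A secant between different pieces has squared length $\|u-v\|^2+2$. Its image has squared length $\|u-v\|^2+1$ or $\|u-v\|^2+2$. So the ratio of isometry constants is at most $2$.

Take $y=(u_0,0)$ for a fixed $u_0\in\mathbb S^k$. The solution lies in piece $i^*$, and solutions for different values of $i^*$ are $\sqrt2$ apart.

*Case $\kappa>\kappa_0$.* Put $r=C_2/\sqrt\kappa$, where $C_2$ is a large constant and $\kappa_0$ is chosen so that $r\le1/100$. Let
$$\Sigma=\mathbb S^k\times\{3e_1,\dots,3e_Q\}.$$
Choose a $4r$-separated subset of $\mathbb S^k$ that is maximal among those symmetric under $u\mapsto-u$. It is $4r$-dense. Its copies on the $Q$ spheres give centers $p_1,\dots,p_B$, with $B\ge5$ and $Q(c/r)^k\le B\le Q(C/r)^k$ by comparison of volumes.

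Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $\chi_i(u)=\chi(\|u-p_i\|/r)$ and $\chi_0=1-\sum_{i\ge1}\chi_i$. The functions $\chi_1,\dots,\chi_B$ have disjoint supports. Define
$$G(u)=\Big(\chi_0(u),\ \chi_0(u)u,\ \big(\chi_i(u)(u-p_i)/r\big)_{i\ge1}\Big),$$
$$F(u)=\Big(u,\ \eta G(u),\ \big(\eta\chi_i(u)\xi_i\big)_{i\ge1}\Big),\qquad\eta=cr^2/\sqrt k,$$
and let $\mathcal M=F(\Sigma)$. Piece $i$ is $F(\Sigma\cap B(p_i,2r))$, and $\mathcal M_0$ is the image of the complement of the open balls. On piece $i$, the only term of $\|z-F(u)\|^2$ that depends on the labels is $-2\eta\chi_i(u)\langle z_i,\xi_i\rangle$. This gives (∗).

We next check the geometry. The coordinates of $F$ after the first block form a $(C\eta/r)$-Lipschitz map with a $(C\eta/r^2)$-Lipschitz derivative. So $\mathcal M$ is the image of $\Sigma\times\{0\}$, which has reach $1$, under a shear $\Phi$ of the ambient space. By [8, Theorem 4.19], its reach is at least
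$$\big[(\operatorname{Lip}\Phi+\operatorname{Lip}D\Phi)(\operatorname{Lip}\Phi^{-1})^2\big]^{-1},$$
which is at least $1/2$ for small $c$. The diameter is at most $5$, and the volume is at most $2Q\operatorname{vol}(\mathbb S^k)\le16^kQ\,\omega_k2^{-k}$. This volume bound also covers the first case.

Let $A$ return the second block divided by $\eta$, and the first coordinate of each label block divided by $\eta\sin\varphi$. Then
$$\Psi(u):=AF(u)=\big(G(u),\ (t_i\chi_i(u))_{i\ge1}\big),$$
where $t_{i^*}=0$ and $t_i=\pm1$ otherwise. For a given pair $u,v\in\Sigma$, at most two indices $i\ge1$ contribute. Hence $\|\Psi(u)-\Psi(v)\|\le(C/r)\|u-v\|$.

For the reverse inequality, use the identity
$$u-p_{i^*}=\chi_0(u)(u-p_{i^*})+\sum_{i\ge1}\chi_i(u)(u-p_i)+\sum_{i\ge1,\ i\ne i^*}\chi_i(u)(p_i-p_{i^*}).$$
Each summand is a linear function of $\Psi(u)$ with operator norm at most $C$. At most five summands are nonzero at $u$ or at $v$. Thus $\|u-v\|\le C\|\Psi(u)-\Psi(v)\|$.

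Since $\|u-v\|\le\|F(u)-F(v)\|\le2\|u-v\|$, the ratio of isometry constants is at most $C/r^2$. This is at most $\kappa$ when $C_2$ is large.

Finally, take $y=0$, so that $x^*=F(p_{i^*})$. The first block of a fixed output is within $1/2$ of at most one center in each antipodal pair, as required. We conclude that $T\ge B/20\ge Q(c\kappa)^{k/2}$. ∎
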